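\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cN}{\mathcal N}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Exponentially accurate normal inference for finite population characteristics under arbitrary active sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active sampling uses machine learning to update the selection probabilities while a finite population is being sampled. The usual estimator is asymptotically normal if its conditional variances stabilize. We construct a randomized estimator that needs no stabilization and has an exponentially small normal approximation error. For any analytic function of population totals, and any learner with bounded importance-weighted observations, the studentized estimator from $n$ draws is within $C\exp(-c\gamma^3n)$ of the standard normal distribution in total variation. Its squared standard error is at most $1+\gamma$ times the usual one, subject to a variance floor. The constants do not depend on the population size, and a sequential version attains a prescribed variance. The exponent $\gamma^3n$ is optimal among all studentized estimators, up to a factor $\log(1/\gamma)$.
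\end{abstract}

\section{Introduction}

We study a population of $N$ elements with fixed outcomes $y_1,\ldots,y_N\in\mathbb R^d$ that are expensive to observe. The quantity to be estimated is
\[
\theta=h(t),\qquad t=\sum_{i=1}^N y_i,
\]
where $h$ is a known function. Imberg, Yang, Flannagan and B\"argman (2022) proposed \emph{active sampling} for this problem: a prediction model is refitted as outcomes arrive and determines the next selection probabilities. Their main theoretical result (Proposition S1 and Corollary S1) is a central limit theorem for the importance-weighted estimator. It keeps $N$ fixed and gives no rate. It also assumes that the sum of the conditional variances is asymptotically deterministic, which is hard to verify for a given learner.

Related limit theorems cover streams of data (Zrnic and Cand\`es, 2024) and growing populations sampled without replacement (Ashouritaklimi et al., 2026; Wu et al., 2026). These also assume stabilization. For adaptive experiments, the assumption can be avoided by dividing each observation by an estimate of its conditional standard deviation (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021). Leiner et al.\ (2026) treat general smooth functionals in this way, and justify their variance estimates by an entropy condition on the sampling policies. The conclusion in these works is convergence in distribution. Even for martingales with bounded increments and constant total conditional variance, the best general rate is $n^{-1/2}\log n$ (Bolthausen, 1982).

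Another approach gives confidence sets with finite-sample coverage and asymptotically Gaussian width (Martinez-Taboada and Ramdas, 2026; Ramdas and Martinez-Taboada, 2026). The latter paper avoids stabilization by spending a variance budget on realized squares, as we also do. Those results control coverage at a chosen level. Our subject is the whole distribution of an estimator.

The closest work in technique is that of Lou, Bresler and Pananjady (2024). They convert an observation with known Laplace, Erlang or uniform noise into a nearly Gaussian one by sampling from the positive part of a signed kernel. We borrow this device. In our setting the noise distribution is unknown and depends on the past, the target is non-linear, and almost no variance may be added.

\paragraph{Contributions}
Our main result, Theorem~\ref{thm:main}, gives an estimator of $\theta$ whose studentized error is normal up to $C\exp(-c\gamma^3n)$ in total variation, at a relative cost $\gamma$ in variance. It holds for every $N$ and requires no stabilization, consistency or complexity condition on the learner. Taking $\gamma=1/\log n$, for example, gives an error $C\exp(-cn/\log^3n)$ with no asymptotic loss of precision. The theorem also covers stopping at a precision target. Theorem~\ref{thm:lower} shows that the exponent is optimal up to $\log(1/\gamma)$, even for a proportion under simple random sampling. We keep the sampling scheme of Imberg et al.\ but replace their estimator, which cannot have these properties.

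\paragraph{Outline}
Section~\ref{sec:example} shows what goes wrong with the usual estimator, and Section~\ref{sec:framework} fixes the notation. The estimators and results are presented in Section~\ref{sec:results}. Proofs are collected in Appendix~\ref{app}.

\section{Motivating example}\label{sec:example}

Let half of the outcomes equal $1/N$ and half equal $-1/N$, so that $t=0$. If the first half receives total probability $p$, and sampling is uniform within halves, one importance-weighted observation has variance $1/\{4p(1-p)\}$. Use $p=1/2$ for the first $n/2$ draws. Afterwards keep $p=1/2$ if the estimate at that point is non-negative, and otherwise use $p=1/10$. The usual studentized estimator converges in distribution to
\[
\frac{G_1+sG_2}{\sqrt{1+s^2}},\qquad s=1\text{ if }G_1\ge0,\quad s=5/3\text{ if }G_1<0,
\]
where $G_1,G_2$ are independent standard normal variables. This limit has positive mean, so it is not standard normal. Zhang, Janson and Murphy (2020) describe the same phenomenon for batched bandits.

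If $p=1/2$ throughout, the limit is normal but the estimator lives on a lattice. Its Kolmogorov distance from normality is of order $n^{-1/2}$ and its total variation distance is one. We deal with the first problem by reweighting and with the second by randomization.

\section{Sampling framework}\label{sec:framework}

At draw $j$, an element $I_j$ is selected with positive probabilities $\pi_{j1},\ldots,\pi_{jN}$. These may depend in any way on auxiliary variables and on the history $\mathcal F_{j-1}$. Multinomial batches correspond to holding the probabilities fixed for several draws. Put $Z_j=y_{I_j}/\pi_{jI_j}$. Our only assumption on the sampling is that, for a constant $B$,
\begin{equation}\label{eq:B}
\E[Z_j\mid\mathcal F_{j-1}]=t,\qquad |Z_j|\le B,
\end{equation}
where $|\cdot|$ is the Euclidean norm. The first property is automatic. The second holds when the probabilities are bounded away from zero, which is also how Imberg et al.\ secure their moment condition. For instance, if $|y_i|\le M/N$ and $\pi_{ji}\ge\beta/N$, then $B=M/\beta$ for all $N$. Since only \eqref{eq:B} is used, our results also apply to bounded regression-adjusted observations drawn without replacement, such as those of Wu et al.\ (2026).

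Write
\[
\bar Z_n=\frac1n\sum_{j=1}^nZ_j,\qquad
\hat\Sigma_n=\frac1n\sum_{j=1}^n(Z_j-\bar Z_n)(Z_j-\bar Z_n)^T,\qquad
r_j=Z_j-\bar Z_{j-1},
\]
with $\bar Z_0=0$. The estimator of Imberg et al.\ is $h(\bar Z_n)$. The matrix $\hat\Sigma_n/n$ is their bootstrap covariance estimate with infinitely many resamples, and also their martingale estimate when batches have size one.

Fix a floor $0<\rho\le B$ and put $\kappa=B^2/\rho^2$. Our benchmarks are
\begin{equation}\label{eq:bench}
\hat v_n=\max\{\nabla h(\bar Z_n)^T\hat\Sigma_n\nabla h(\bar Z_n),\,3\rho^2\},\qquad
n^*(\delta)=\min\{n:\hat v_n/n\le\delta^2\},
\end{equation}
with $\hat v_n=\infty$ if the gradient is undefined. When the floor is inactive, $\hat v_n/n$ is the usual delta-method variance estimate. The time $n^*(\delta)$ is the stopping rule of Imberg et al.\ for a precision target $\delta$, with a minimum sample size $3\rho^2/\delta^2$.

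All extra randomization below is independent of the sampling and is not shown to the learner. In particular, $E_1,E_2,\ldots$ are independent exponential variables with mean one. We write $\varphi$ for the standard normal density on $\mathbb R^d$, $\preceq$ for the positive semi-definite order, and $\TV$ for total variation distance.

\section{Normal estimators from active samples}\label{sec:results}

We treat a vector of totals in Section~\ref{sec:totals} and sampling to a precision target in Section~\ref{sec:target}. These results are combined in Section~\ref{sec:main} to give the main theorem. Section~\ref{sec:lower} contains the lower bound.

\subsection{Vectors of totals}\label{sec:totals}

For vectors $x_1,\ldots,x_n$, define
\begin{equation}\label{eq:g}
g=\prod_{j=1}^n(1-x_j^T\nabla)\varphi,\qquad \bar g=g_+\Big/\int g_+ ,
\end{equation}
where $g_+$ is the positive part. The Fourier transform of $g$ is $e^{-|u|^2/2}\prod_j(1+iu^Tx_j)$. This product appears in McLeish's (1974) proof of the martingale central limit theorem, and it is linear in each observation. Exponential multipliers cancel its conditional mean exactly, in the spirit of the Poisson estimator (Beskos et al., 2006) and of Huber (2017). As a result, a suitable translate of $g$ is an unbiased estimate of $\varphi$.

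We show that $g$ has exponentially little negative mass if the $x_j$ are small and $\sum_jx_jx_j^T\preceq(1-\gamma)I$. Algorithm~\ref{alg} enforces this inequality on every sample path, using a Riccati recursion like that of the Kalman filter. It does not need to know $B$.

\begin{algorithm}[htb]
\caption{Normal estimator of a vector of totals}\label{alg}
\textbf{Input}: Observations $Z_1,\ldots,Z_n$, floor $\rho$, tolerance $0<\gamma\le1/10$.

\textbf{Initialization}: $a=1/(\gamma n\rho)$, $P_1=\rho I$, and $f(p)=\max\{\rho,p/(1+ap)\}$.
\begin{algorithmic}[1]
\FOR{$j=1,\ldots,n$}
\STATE \textbf{Weighting}: $G_j=(1-2\gamma)n^{-1/2}P_j^{-1}$ and $x_j=G_jr_j$.
\STATE \textbf{Update}: $P_{j+1}=f(P_j+ar_jr_j^T)$, with $f$ applied to the eigenvalues.
\ENDFOR
\STATE \textbf{Randomization}: Draw $\xi$ from $\bar g$ in \eqref{eq:g}, independently of $E_1,\ldots,E_n$.
\STATE \textbf{Output}: $S=\big(\sum_jE_jG_j\big)^{-1}$ and $\tilde t=S\big(\xi+\sum_jE_jG_j\bar Z_{j-1}\big)$.
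\end{algorithmic}
\end{algorithm}

\begin{proposition}[Vector of totals, $n$ fixed]\label{prop:fixed}
Assume \eqref{eq:B}, $0<\gamma\le1/10$ and $\gamma^3n\ge1600(d+1)^3\kappa$. Put $\varepsilon=2\exp\{-\gamma^3n/(1536\kappa)\}$. Then
\[
\TV\big(S^{-1}(\tilde t-t),\,\cN(0,I)\big)\le\varepsilon .
\]
Moreover, with probability at least $1-\varepsilon$,
\[
S\preceq\frac{1+6\gamma}{\sqrt n}(\hat\Sigma_n+\rho^2I)^{1/2},
\qquad\text{and, if $d=1$,}\qquad
S\le\frac{1+6\gamma}{\sqrt n}\max(\hat\Sigma_n,3\rho^2)^{1/2}.
\]
\end{proposition}

The tuning parameters may tend to zero and the dimension may grow. For fixed $B$ and $d$, the choice $\gamma=\rho^2=1/\log n$ gives an error of at most $2\exp(-cn/\log^4n)$ for large $n$.

\subsection{Sampling to a precision target}\label{sec:target}

Let $d=1$ and $h(t)=t$. Given $\delta>0$, put $n_\delta=\rho^2/\delta^2$ and $\eta=1/(\gamma n_\delta)$. Starting from $V_1=\rho^2$, define
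\[
V_{j+1}=\max\Big\{\rho^2,\frac{V_j+\eta r_j^2}{1+\eta}\Big\},\qquad
w_j=\frac{(1-5\gamma)\delta}{V_j},\qquad W_k=\sum_{j=1}^kE_jw_j .
\]
Let $J$ be the first $k$ with $\sum_{j\le k}w_j\ge(1+\gamma)/\delta$. Draw $j$ is made if and only if $j\le J$ and $W_j<1/\delta$. Both conditions can be checked before the draw.

Let $\tau$ be the number of draws made, and sample $\xi$ from the density $\bar g$ built from $x_j=w_jr_j$, $j\le\tau$. The estimator is
\[
\tilde t=\delta\Big(\xi+\sum_{j\le J}\Delta_j\bar Z_{j-1}\Big),\qquad
\Delta_j=\min(W_j,\delta^{-1})-\min(W_{j-1},\delta^{-1}).
\]
Terms with $j>\tau+1$ vanish, so only observed data are used.

\begin{proposition}[Scalar total, prescribed variance]\label{prop:seq}
Assume \eqref{eq:B}, $0<\gamma\le1/10$ and $\gamma^3n_\delta\ge12800\kappa$. Then $\tau\le n^*(\delta\sqrt{1-8\gamma})$ almost surely, and
\[
\TV\big(\tilde t,\,\cN(t,\delta^2)\big)\le3\exp\{-\gamma^3n_\delta/(1536\kappa)\}.
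\]
\end{proposition}

\subsection{Non-linear characteristics}\label{sec:main}

Substituting $\tilde t$ into a non-linear $h$ would in general bring back an error of order $n^{-1/2}$. We avoid this under the assumption that
\begin{equation}\label{eq:H}
h\text{ extends holomorphically to }\{u\in\mathbb C^d:|u-t|_\infty<r_0\},\text{ and }|h|\le H\text{ there.}
\end{equation}
This covers means, ratios, regression coefficients and correlation coefficients whose denominators are bounded away from zero. The estimator has three stages.

\begin{enumerate}
\item[i)] \textbf{Pilot.} A fraction of order $\gamma$ of the draws gives an average $t^0$. Write $h=h_1+h_2$, where $h_1(u)=h(t^0)+\nabla h(t^0)^T(u-t^0)$.
\item[ii)] \textbf{Linear part.} Most of the draws are used to estimate $h_1(t)$ from the observations $h_1(Z_j)$, by Proposition~\ref{prop:fixed} or~\ref{prop:seq}.
\item[iii)] \textbf{Remainder.} Another fraction of order $\gamma$ is converted into unbiased estimates of $h_2(t)$, each bounded by $C\gamma^2$ and costing of order $\gamma^{-2}$ draws (Lemma~\ref{lem:factory}). Proposition~\ref{prop:seq} turns these into a normal estimate of $h_2(t)$, which is added to the estimate from stage ii).
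\end{enumerate}

\begin{theorem}[Exponentially accurate normality]\label{thm:main}
Assume \eqref{eq:B} and \eqref{eq:H}. There are constants $c,C>0$, depending only on $(d,B,\rho,r_0,H)$, such that the following holds for every $0<\gamma<1$.
\begin{enumerate}
\item[(a)] For every $n$, there are an estimator $\tilde\theta$ and a standard error $S>0$, computed from the first $n$ draws, such that
\[
\TV\Big(\frac{\tilde\theta-\theta}{S},\,\cN(0,1)\Big)+P\Big(S^2>(1+\gamma)\frac{\hat v_n}{n}\Big)\le Ce^{-c\gamma^3n}.
\]
\item[(b)] For every $\delta>0$, there is a sequential estimator $\tilde\theta$, using $\tau$ draws, such that
\[
\TV\big(\tilde\theta,\,\cN(\theta,\delta^2)\big)+P\big(\tau>(1+\gamma)\,n^*((1-\gamma)\delta)\big)\le Ce^{-c\gamma^3/\delta^2}.
\]
\end{enumerate}
The estimators are randomized. Besides the draws, they use only $h$, $\gamma$, $n$ or $\delta$, and the five constants above.
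\end{theorem}

In particular, the interval $\tilde\theta\pm z_{\alpha/2}S$ has coverage within $Ce^{-c\gamma^3n}$ of $1-\alpha$ for every $\alpha$. It is at most $\sqrt{1+\gamma}$ times as long as the interval based on $\hat v_n$, outside an event of the same small probability.

If $h$ is only continuously differentiable near $t$, omit stage iii). For fixed $\gamma$ we have $|t^0-t|=O_p(n^{-1/2})$, so $h_2(t)=o_p(n^{-1/2})$, while $S^{-1}=O_p(\sqrt n)$. Proposition~\ref{prop:fixed} then gives $(\tilde\theta-\theta)/S\to\cN(0,1)$ in distribution. Letting $\gamma\to0$ slowly enough preserves this limit and gives $S^2\le(1+o_p(1))\hat v_n/n$. Thus stabilization is unnecessary for these characteristics too.

\subsection{How much variance must be given up?}\label{sec:lower}

By Theorem~\ref{thm:main}, an error $\varepsilon$ costs a relative increase in variance of order $\{\log(1/\varepsilon)/n\}^{1/3}$. We show that essentially this price must be paid in the simplest case. Let $y_i\in\{0,1/N\}$, $\pi_{ji}=1/N$, $h(t)=t$ and $\rho=1/5$, so that $\theta$ is a proportion.

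\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $C,\gamma_0>0$ with the following property. Let $n^{-1/3}\le\gamma\le\gamma_0$, and let $N$ be sufficiently large given $n$ and $\gamma$. Let $T$ and $S>0$ be any randomized functions of the $n$ selected indices and their outcomes. Suppose that, for every population of the above form,
\[
\sup_z\Big|P\Big(\frac{T-\theta}{S}\le z\Big)-\Phi(z)\Big|\le\varepsilon,
\qquad P\Big(S^2>(1+\gamma)\frac{\hat v_n}{n}\Big)\le\varepsilon .
\]
Then $\varepsilon\ge\exp\{-C\gamma^3n\log(1/\gamma)\}$.
\end{theorem}

\begin{corollary}[Attainable rates]\label{cor}
Let $0<\varepsilon_n\le1/2$. The two bounds in Theorem~\ref{thm:lower} can be achieved for all large $n$ and all $N$, with $\varepsilon=\varepsilon_n$ and some $\gamma_n\to0$, if and only if $\log(1/\varepsilon_n)=o(n)$.
\end{corollary}

Sufficiency follows from Theorem~\ref{thm:main} with $\gamma_n^3=\log(C/\varepsilon_n)/(cn)$. Necessity follows from Theorem~\ref{thm:lower} with a fixed, arbitrarily small $\gamma$.

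\section{Discussion}

The upper bound allows an arbitrary learner and a non-linear characteristic, and is in total variation. The lower bound concerns independent binary observations and the weaker Kolmogorov distance. Hence, for fixed $(d,B,\rho,r_0,H)$, adaptivity and non-linearity together cost at most a factor of order $\log(1/\gamma)$ in the exponent. We do not know whether that factor can be removed.

The results have some limitations. The estimators are randomized, and the weighted observations must be bounded. A floor $\rho$ must be chosen, and no precision below that floor is guaranteed. The constants have not been optimized and are too large to give useful numerical guarantees at a few thousand draws. We have not studied numerical performance or the cost of sampling from $\bar g$.

\section{Conclusion}

Normal inference after active sampling does not require the sampling scheme to stabilize. For analytic characteristics, any approximation error of the form $e^{-o(n)}$ can be achieved with asymptotically no loss of precision, uniformly in the population size. In general, no smaller error is possible without such a loss.

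\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ashouritaklimi, K., Kilian, V., Huang, D., Rainforth, T. and Caron, F. (2026). Prediction-powered active testing. arXiv:2607.08347.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 333--382.

Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A. and van der Laan, M. (2021). Post-contextual-bandit inference. \emph{NeurIPS} 34.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS} 118(15).

Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. \emph{Random Structures Algorithms} 50, 173--182.

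Imberg, H., Yang, X., Flannagan, C. and B\"argman, J. (2022). Active sampling: A machine-learning-assisted framework for finite population inference with optimal subsamples. arXiv:2212.10024.

Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.

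Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Wu, S., Nair, Y., Maechler, A. and Cand\`es, E. J. (2026). Pro-active inference. arXiv:2610.34681.

Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. \emph{NeurIPS} 33.

Zrnic, T. and Cand\`es, E. J. (2024). Active statistical inference. arXiv:2403.03208.
\par}

\appendix
\section{Proofs}\label{app}

\subsection{The signed density}

We begin with two lemmas on the function $g$ in \eqref{eq:g}.

\begin{lemma}[Negative mass]\label{lem:neg}
Let $0<\gamma<1$. Suppose that $|x_j|\le b$, $\sum_jx_jx_j^T\preceq(1-\gamma)I$ and $\gamma^3/b^2\ge400(d+1)^3$. Then $\int g=1$ and $\int g_-\le2\exp\{-\gamma^3/(384b^2)\}$.
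\end{lemma}

\begin{lemma}[Normal pivot]\label{lem:pivot}
Let random vectors $x_1,\ldots,x_n$ satisfy the conditions of Lemma~\ref{lem:neg} almost surely. Let $D$ be a random vector such that
\begin{equation}\label{eq:one}
\E\Big[e^{-iu^TD}\prod_j(1+iu^Tx_j)\Big]=1\qquad\text{for all }u\in\mathbb R^d .
\end{equation}
If $\xi$ has conditional density $\bar g$ given $(x_1,\ldots,x_n,D)$, then
\[
\TV(\xi-D,\cN(0,I))\le2\exp\{-\gamma^3/(384b^2)\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:neg}]
Integration by parts gives $\int e^{z^Ty}g(y)\,dy=e^{z^Tz/2}\prod_j(1+z^Tx_j)$ for $z\in\mathbb C^d$. In particular $\int g=1$. Put
\[
K(\lambda)=\tfrac12|\lambda|^2+\sum_j\log(1+\lambda^Tx_j),\qquad
A=I-\sum_jx_jx_j^T\succeq\gamma I,\qquad R=\frac{\gamma^{3/2}}{4b},
\]
and let $\mathcal E=\{\lambda\in\mathbb R^d:\lambda^TA\lambda\le R^2\}$. On $\mathcal E$ we have $|\lambda^Tx_j|\le\gamma/4$, and so
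$|(1+\lambda^Tx_j)^{-2}-1|\le(\gamma/2)/(1-\gamma/2)$. With $\tilde x_j=x_j/(1+\lambda^Tx_j)$, the Hessian $K''(\lambda)=I-\sum_j\tilde x_j\tilde x_j^T$ therefore differs from $A$ by at most $\gamma/2$ in operator norm. Hence
\begin{equation}\label{eq:hess}
A/2\preceq K''(\lambda)\preceq3A/2,\qquad\lambda\in\mathcal E.
\end{equation}
For $\lambda\in\mathcal E$, Fourier inversion of $e^{\lambda^Ty}g(y)$ gives
\begin{equation}\label{eq:inv}
g(y)=\frac{e^{K(\lambda)-\lambda^Ty}}{(2\pi)^d}\int\exp\Big\{iu^T(\nabla K(\lambda)-y)-\tfrac12u^TK''(\lambda)u+\omega(u)\Big\}\,du,
\end{equation}
where $\omega(u)=\sum_jq(u^T\tilde x_j)$ and $q(s)=\log(1+is)-is-s^2/2$. For real $s$ we have $\operatorname{Re}q(s)\le0$ and $|q'(s)|\le s^2$. Since $|\tilde x_j|\le4b/3$ and $\sum_j\tilde x_j\tilde x_j^T\preceq I$, it follows that $\operatorname{Re}\omega\le0$ and $|e^{\omega(u)}-1|\le|\omega(u)|\le b|u|^3/2$.

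Let $v=A^{-1/2}(y-\nabla K(0))$, and first suppose that $|v|<R/2$. On the boundary of $\mathcal E$, \eqref{eq:hess} gives $\lambda^T(y-\nabla K(\lambda))\le R|v|-R^2/2<0$. The maximum of $\lambda^Ty-K(\lambda)$ over $\mathcal E$ is thus attained at an interior point, where $\nabla K(\lambda)=y$. At this point \eqref{eq:inv} shows that $g(y)$ is a positive multiple of $\E e^{\omega(U)}$, with $U\sim\cN(0,K''(\lambda)^{-1})$. Moreover,
\[
|\E e^{\omega(U)}-1|\le\frac b2\Big(\frac{2(d+1)}\gamma\Big)^{3/2}<1.
\]
Hence $g(y)>0$.

If $|v|\ge R/2$, take $\lambda=(R/3)A^{-1/2}v/|v|$. By \eqref{eq:hess},
\[
K(\lambda)-\lambda^Ty\le R^2/12-R|v|/3\le-R^2/24-R|v|/12 .
\]
Taking absolute values in \eqref{eq:inv} gives $|g(y)|\le\pi^{-d/2}(\det A)^{-1/2}e^{-R^2/24-R|v|/12}$. Therefore
\[
\int g_-\le e^{-R^2/24}\Big(\frac{12}R\Big)^d\frac{d!}{\Gamma(d/2+1)}\le2e^{-R^2/24},
\]
because $R\ge5(d+1)^{3/2}\ge12d$.
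\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
By Lemma~\ref{lem:neg}, $\|g\|_1$ is bounded. Fubini's theorem and \eqref{eq:one} show that $y\mapsto\E g(y+D)$ has Fourier transform $e^{-|u|^2/2}$, so it equals $\varphi$. The density of $\xi-D$ is $y\mapsto\E\bar g(y+D)$. The total variation distance is thus at most $\frac12\E\|\bar g-g\|_1=\E\int g_-$.
\end{proof}

\subsection{Estimation of totals}

Both proofs use two facts. First, for $s\in\mathbb R$ and $0\le\ell\le\infty$,
\begin{equation}\label{eq:cancel}
\E\Big[(1+is\,1\{E_j<\ell\})\,e^{-is\min(E_j,\ell)}\Big]
=\int_0^\ell(1+is)e^{-(1+is)z}\,dz+e^{-(1+is)\ell}=1 .
\end{equation}
Second, put $Q_n=n^{-1}\sum_{j\le n}r_jr_j^T$. The updating formula for a sample covariance gives $n\hat\Sigma_n=\sum_j(1-1/j)r_jr_j^T$. Splitting the sum at $j=1/\gamma$ and using $|r_j|\le2B$, we get $(1-\gamma)Q_n\preceq\hat\Sigma_n+4B^2(\gamma n)^{-1}I$. Thus, if $\gamma^2n\ge4\kappa$,
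\begin{equation}\label{eq:Q}
Q_n\preceq\frac{\hat\Sigma_n+\gamma\rho^2I}{1-\gamma},
\qquad\text{and for $d=1$,}\quad
Q_n\le v_n:=\frac{1+\gamma/3}{1-\gamma}\max(\hat\Sigma_n,3\rho^2).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
\emph{Normality.} Since $P_j\succeq\rho I$, we have $|x_j|\le b:=2\sqrt{\kappa/n}$. The inequality $1/f(p)\le1/p+a$ and the Sherman--Morrison formula give
\[
P_{j+1}^{-1}\preceq P_j^{-1}-\frac{aP_j^{-1}r_jr_j^TP_j^{-1}}{1+ar_j^TP_j^{-1}r_j}+aI .
\]
Here $ar_j^TP_j^{-1}r_j\le4\kappa/(\gamma n)\le\gamma$. Summing over $j$,
\[
\sum_jP_j^{-1}r_jr_j^TP_j^{-1}\preceq(1+\gamma)\Big(n+\frac1{a\rho}\Big)I=(1+\gamma)^2nI .
\]
Hence $\sum_jx_jx_j^T\preceq(1-2\gamma)^2(1+\gamma)^2I\preceq(1-\gamma)I$.

Let $\mu_j=G_j(t-\bar Z_{j-1})=\E[x_j\mid\mathcal F_{j-1}]$ and $D=\sum_jE_j\mu_j$. Given $\mathcal F_{j-1}$ and $E_1,\ldots,E_{j-1}$, the factor $(1+iu^Tx_j)e^{-iE_ju^T\mu_j}$ has mean one, by \eqref{eq:cancel} with $\ell=\infty$. This proves \eqref{eq:one}. As $S^{-1}(\tilde t-t)=\xi-D$, the first claim follows from Lemma~\ref{lem:pivot}.

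\emph{Standard error.} Let $P_j^\circ$ be $P_j$ with the eigenvalues equal to $\rho$ replaced by zero. For $p\ge\rho$ we have $p-f(p)\ge af(p)^21\{f(p)>\rho\}$, so
\[
a(P_{j+1}^\circ)^2\preceq P_j+ar_jr_j^T-P_{j+1}.
\]
Since $P_1^\circ=0$ and $P_{n+1}\succeq P_1$, summation gives $n^{-1}\sum_{j\le n}(P_j^\circ)^2\preceq Q_n$. The function $x^{-1/2}$ is operator convex and operator decreasing. With \eqref{eq:Q}, this yields
\begin{equation}\label{eq:avg}
\frac1n\sum_jP_j^{-1}\succeq(Q_n+\rho^2I)^{-1/2}\succeq(1-\gamma)^{1/2}(\hat\Sigma_n+\rho^2I)^{-1/2}.
\end{equation}
If $d=1$, we also have $P_j^{-1}\ge v_n^{-1/2}\{3/2-(P_j^\circ)^2/(2v_n)\}$. This is the tangent inequality for $x^{-1/2}$ when $P_j>\rho$, and follows from $v_n\ge3\rho^2$ when $P_j=\rho$. Averaging gives
\begin{equation}\label{eq:avg1}
n^{-1}\textstyle\sum_jP_j^{-1}\ge v_n^{-1/2}.
\end{equation}

Now condition on the observations. Put $\bar W=\sum_jG_j$ and $H_j=\bar W^{-1/2}G_j\bar W^{-1/2}$. Then $\sum_jH_j=I$. The first inequality in \eqref{eq:avg} and $Q_n\preceq4B^2I$ give $0\preceq H_j\preceq\beta I$, where $\beta=\sqrt{5\kappa}/n$. For independent symmetric random matrices $X_j$ and $s>0$, Tropp (2012, Theorem 3.6) states that
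\[
P\big(\lambda_{\max}(\textstyle\sum_jX_j)\ge z\big)\le e^{-sz}\operatorname{tr}\exp\big(\textstyle\sum_j\log\E e^{sX_j}\big).
\]
Take $X_j=-E_jH_j$, so that $\log\E e^{sX_j}=-\log(I+sH_j)\preceq-(s-s^2\beta/2)H_j$. With $z=\gamma-1$ and $s=\gamma/\beta$, we obtain $S^{-1}\succeq(1-\gamma)\bar W$ outside an event of probability $de^{-\gamma^2/(2\beta)}\le\varepsilon$. Both bounds on $S$ now follow from \eqref{eq:avg} and \eqref{eq:avg1}, since
$(1+\gamma/3)^{1/2}(1-\gamma)^{-3/2}(1-2\gamma)^{-1}\le1+6\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seq}]
For the analysis, let the sampler continue indefinitely. By induction $\rho^2\le V_j\le4B^2$, so $J$ is a bounded stopping time. Also $w_j\le\delta/\rho^2\le\gamma/\delta$. Hence $\sum_{j\le J}w_j\le(1+2\gamma)/\delta$ and $|w_jr_j|\le b:=2\sqrt{\kappa/n_\delta}$.

\emph{Normality.} Put $V_j'=V_j+\eta r_j^2$, and note that $V_j\le V_j'\le(1+\gamma)V_j$. From $1/V_{j+1}\le(1+\eta)/V_j'$ we get
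\[
\frac{\eta r_j^2}{V_jV_j'}=\frac1{V_j}-\frac1{V_j'}\le\frac1{V_j}-\frac1{V_{j+1}}+\frac\eta{V_j}.
\]
Summing, and using $1/(\eta\rho^2)=\gamma/\delta^2$,
\[
\sum_{j\le J}w_j^2r_j^2\le(1+\gamma)(1-5\gamma)^2\Big(\gamma+\delta^2\sum_{j\le J}V_j^{-1}\Big)
\le(1+\gamma)(1-5\gamma)(1+3\gamma)\le1-\gamma .
\]
Set $x_j=0$ for $j>\tau$ and $D=\sum_{j\le J}\Delta_j(t-\bar Z_{j-1})$. Each factor
\[
(1+iuw_jr_j1\{W_j<1/\delta\})\exp\{-iu\Delta_j(t-\bar Z_{j-1})\}
\]
has conditional mean one. This is \eqref{eq:cancel} with $s=uw_j(t-\bar Z_{j-1})$ and $\ell=(\delta^{-1}-W_{j-1})_+/w_j$. Optional stopping at $J$ gives \eqref{eq:one}, so Lemma~\ref{lem:pivot} applies to $\xi-D$.

If $W_J\ge1/\delta$, then $\sum_{j\le J}\Delta_j=1/\delta$ and $(\tilde t-t)/\delta=\xi-D$. Conditioning on the observations and taking $s=\gamma\rho^2/(2\delta)$, we have
\[
P(W_J<1/\delta)\le e^{s/\delta}\,\E\prod_{j\le J}(1+sw_j)^{-1}
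\le e^{(s/\delta)\{1-(1-\gamma/4)(1+\gamma)\}}\le e^{-\gamma^2n_\delta/4}.
\]
This proves the total variation bound.

\emph{Sample size.} Let $n=n^*(\delta\sqrt{1-8\gamma})$. Then $n\ge3n_\delta$, so \eqref{eq:Q} applies. With $V_j^\circ=V_j1\{V_j>\rho^2\}$, we have $\eta V_{j+1}^\circ\le V_j'-V_{j+1}$. Summation gives $n^{-1}\sum_{j\le n}V_j^\circ\le Q_n\le v_n$. The tangent inequality for $1/x$ and $v_n\ge2\rho^2$ give $V_j^{-1}\ge(2-V_j^\circ/v_n)/v_n$. Therefore
\[
\sum_{j\le n}w_j\ge\frac{(1-5\gamma)\delta n}{v_n}
\ge\frac{(1-5\gamma)(1-\gamma)}{(1+\gamma/3)(1-8\gamma)\delta}\ge\frac{1+\gamma}\delta ,
\]
and $\tau\le J\le n$.
\end{proof}

\subsection{Non-linear characteristics}

In this subsection, constants depend only on $(d,B,\rho,r_0,H)$. We use the following theorem of Nacu and Peres (2005). Let $f$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. Then, for unknown $p$ in that interval, an $f(p)$-coin can be simulated exactly from independent $p$-coins, and the number of tosses has an exponential tail. The tail bound is uniform in $p$. Indeed, replacing $p$ by $p'$ multiplies the probability of needing more than $k$ tosses by at most $\max\{p'/p,(1-p')/(1-p)\}^k$, and the interval is compact.

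\begin{lemma}[Bounded unbiased estimates of the remainder]\label{lem:factory}
Assume \eqref{eq:B} and \eqref{eq:H}, and let $\gamma$ be sufficiently small. Let $t^0$ be a known point with $|t^0|\le B$ and $|t^0-t|_\infty\le B\gamma/16$. From the draws one can generate independent variables $Y_1,Y_2,\ldots$ with $\E Y_k=h_2(t)$ and $|Y_k|\le C\gamma^2$. With probability at least $1-3e^{-K}$, the first $K$ of them use at most $CK/\gamma^2$ draws.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:factory}]
Put $m=\lceil1/\gamma\rceil$ and fix a coordinate $l$. Turn each fresh draw $Z_j$ into a random sign with conditional mean $(Z_{jl}-t_l^0)/(2B)$. Given the past, this sign has mean $\mu_l=(t_l-t_l^0)/(2B)$. The signs are therefore independent, whatever the learner does, and $|\mu_l|\le1/(16m)$.

Add such signs until their sum reaches $\pm m$. By the gambler's ruin formula, the sign of the final sum has mean
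\[
\nu_l=\tanh(m\operatorname{artanh}\mu_l),\qquad|\nu_l|\le1/8.
\]
Before exit, the squared sum has drift at least $1-2m|\mu_l|\ge7/8$. The expected duration from any starting point is thus at most $8m^2/7$. By the Markov property, the duration exceeds $3m^2k$ with probability at most $2^{-k}$.

Next apply the Nacu--Peres theorem to $f(p)=1/2+4(p-1/2)$ on $[7/16,9/16]$. This converts signs of mean $\nu_l$ into signs of mean $\omega_l=4\nu_l$. Inverting the two transformations gives $t=u(\omega)$, where
\[
u_l(z)=t_l^0+2B\tanh\{m^{-1}\operatorname{artanh}(z_l/4)\}.
\]
On the complex polydisc $|z|_\infty\le2$, the map $u$ is holomorphic and $|u(z)-t^0|\le C\gamma$. The function $h_2$ and its gradient vanish at $t^0$, so \eqref{eq:H} gives $|h_2(u(z))|\le C\gamma^2$ there. By Cauchy's estimates,
\[
h_2(u(z))=\sum_{\alpha\in\mathbb N_0^d}a_\alpha z^\alpha,\qquad|a_\alpha|\le C\gamma^22^{-|\alpha|},
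\]
with known real coefficients, where $|\alpha|=\sum_l\alpha_l$. Choose $\alpha$ with probability $2^{-|\alpha|-d}$, and generate $\alpha_l$ independent signs of mean $\omega_l$ for each $l$. Let $Y$ be $2^{|\alpha|+d}a_\alpha$ times the product of these signs. Then $|Y|\le C\gamma^2$ and $\E Y=h_2(t)$. Repeat with fresh draws.

There are three kinds of cost: $\omega$-signs per output, $\nu$-signs per $\omega$-sign, and draws per $\nu$-sign in units of $m^2$. Each has a uniform exponential tail given the past. Three applications of Chernoff's bound show that $K$ outputs need at most $C_1K$ $\omega$-signs, that these need at most $C_2K$ $\nu$-signs, and that these need at most $C_3Km^2$ draws. Each statement fails with probability at most $e^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In part (b), write $n=\delta^{-2}$. It suffices to treat small $\gamma$ and to prove the claims with factors $1\pm C\gamma$, since $\gamma$ can then be divided by a constant. We may assume that $\gamma^3n$ exceeds a large constant, as the bounds are otherwise trivial. Call a quantity \emph{negligible} if it is at most $Ce^{-c\gamma^3n}$. If a step below is undefined, or the budget in (a) is exhausted, output $\tilde\theta=0$ and $S=1$. Each stage starts at a stopping time and uses fresh randomization, so \eqref{eq:B} holds conditionally on the earlier stages.

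Let $n_0=\lceil\gamma n\rceil$ and $t^0=\bar Z_{n_0}$. The maximal inequality for Hoeffding's supermartingale gives
\begin{equation}\label{eq:pilot}
P\Big(\sup_{k\ge n_0}|\bar Z_k-t|_\infty>B\gamma/16\Big)\le2d\,e^{-n_0\gamma^2/512},
\end{equation}
which is negligible. Condition on a pilot with $|t^0-t|_\infty\le B\gamma/16$. Then $X_j=h_1(Z_{n_0+j})$ is bounded by a constant and has conditional mean $h_1(t)$. Let $\hat\sigma_k^2$ be the empirical variance of $X_1,\ldots,X_k$. Outside the event in \eqref{eq:pilot}, the Lipschitz continuity of $\nabla h$ near $t$ and the bound $\hat v_k\ge3\rho^2$ give
\begin{equation}\label{eq:grad}
\nabla h(t^0)^T\hat\Sigma_k\nabla h(t^0)\le(1+C\gamma)\hat v_k,\qquad k\ge n_0 .
\end{equation}

Stage iii) takes as input a number $s$ with $\rho/(2\sqrt n)\le s\le C/\sqrt n$ in (a), and $s=\delta$ in (b). Apply Proposition~\ref{prop:seq} to the variables of Lemma~\ref{lem:factory}, with bound $C\gamma^2$, floor $\gamma^2$, tolerance $1/10$ and target $\sqrt\gamma\,s$. The ratio $\kappa$ is then a constant, and $n_\delta$ becomes $\gamma^3/s^2$, which is of order $\gamma^3n$. We obtain an estimate $\tilde\theta_2$ whose conditional distribution is at negligible distance from $\cN(h_2(t),\gamma s^2)$. At most $K=\lceil C\gamma^3n\rceil$ of the $Y_k$ are used. By Lemma~\ref{lem:factory}, they require at most $C_0\gamma n$ draws, for a constant $C_0$, except with negligible probability.

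\emph{Part (a).} Apply Proposition~\ref{prop:fixed} to $X_1,\ldots,X_{n_1}$, where $n_1=n-n_0-\lceil C_0\gamma n\rceil$. Call the output $(\tilde\theta_1,S_1)$. A centered sum of squares cannot increase on passing to a subsample, so $n_1\hat\sigma_{n_1}^2\le n\nabla h(t^0)^T\hat\Sigma_n\nabla h(t^0)$. Also $S_1^{-1}\le\sum_{j\le n_1}E_j/(\rho\sqrt{n_1})$. With \eqref{eq:grad}, this shows that
\[
\rho^2/(4n)\le S_1^2\le(1+C\gamma)\hat v_n/n\le C/n
\]
except with negligible probability. Run stage iii) with $s=S_1$, and put $\tilde\theta=\tilde\theta_1+\tilde\theta_2$ and $S=\sqrt{1+\gamma}\,S_1$. Define
\[
U_1=\frac{\tilde\theta_1-h_1(t)}{S_1},\qquad U_2=\frac{\tilde\theta_2-h_2(t)}{\sqrt\gamma\,S_1}.
\]
The bound for $U_2$ holds conditionally on the first two stages. Hence $(U_1,U_2)$ is at negligible distance from a pair of independent standard normal variables. The claim follows from $(\tilde\theta-\theta)/S=(U_1+\sqrt\gamma\,U_2)/\sqrt{1+\gamma}$.

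\emph{Part (b).} Obtain $\tilde\theta_1$ by applying Proposition~\ref{prop:seq} to the $X_j$ with target $\sqrt{1-\gamma}\,\delta$. Run stage iii) with $s=\delta$. As in (a), $\tilde\theta_1+\tilde\theta_2$ is at negligible distance from $\cN(\theta,\delta^2)$.

Let $k=n^*((1-C'\gamma)\delta)$, and note that $k\ge3\rho^2n\ge n_0$. Centering $X_1,\ldots,X_k$ at $h_1(\bar Z_k)$ gives
$k\hat\sigma_k^2\le k\nabla h(t^0)^T\hat\Sigma_k\nabla h(t^0)+Cn_0$. If $C'$ is large enough, \eqref{eq:grad} then implies
\[
\max(\hat\sigma_k^2,3\rho^2)\le(1+C\gamma)\hat v_k\le(1-8\gamma)(1-\gamma)\delta^2k .
\]
By Proposition~\ref{prop:seq}, stage ii) uses at most $k$ draws. Except with negligible probability, $\tau\le n_0+k+C_0\gamma n\le(1+C\gamma)k$.
\end{proof}

\subsection{The lower bound}

Under a prior on the population, a studentized error is a mixture of shifted and rescaled posterior distributions. We choose the prior so that these are all skewed in the same direction. The variance constraint then leaves too little room to cancel the skewness. To control large shifts and scales we need one more lemma. Constants in this subsection are absolute, and $G$ is a standard normal variable.

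\begin{lemma}\label{lem:coef}
Let $k$ be a sufficiently large even integer and $\zeta\in\mathbb R$. Let $\chi$ be holomorphic on $|z|\le5\sqrt k$ and real on the real axis, with $\chi(0)=\chi'(0)=\chi''(0)=0$ and $|\chi'''|\le1/(500\sqrt k)$. Put $\Lambda(z)=\zeta z+z^2/2+\chi(z)$. Then
\[
(e^\Lambda)^{(k)}(0)\ge\{c(|\zeta|+\sqrt k)\}^k.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Replacing $z$ by $-z$ if necessary, assume $\zeta\ge0$. Note that $|\Lambda''-1|\le0.01$. Let $K=k+1$, and for real $x\ne0$ put
\[
\phi(x)=\Lambda(x)-K\log|x|,\qquad M(x)=e^{\Lambda(x)}|x|^{-k}.
\]
There is a point $x_+\in(0,1.1\sqrt K)$ with $\phi'(x_+)=0$. It satisfies $\Lambda(x_+)\ge0$ and $\zeta x_+\le K$, so $x_+\le3K/(\zeta+\sqrt K)$. Let $x_-$ minimize $\phi$ on $[-2\sqrt K,0)$.

We evaluate $(2\pi i)^{-1}\oint e^{\Lambda(z)}z^{-K}dz$ on the rectangle with vertical sides through $x_\pm$ and horizontal sides at heights $\pm3\sqrt K$. Throughout the rectangle, $\operatorname{Re}\Lambda(x+iy)\le\Lambda(x)-0.49y^2$. Since $\Lambda$ is convex on the real axis, each horizontal side contributes at most $e^{-4K}\max\{M(x_+),M(x_-)\}$ in modulus.

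As $K$ is odd, the vertical side through $x\in\{x_+,x_-\}$ contributes the real number
\[
\frac{e^{\phi(x)}}{2\pi}\int_{-3\sqrt K}^{3\sqrt K}e^{\Lambda(x+iy)-\Lambda(x)}(1+iy/x)^{-K}\,dy .
\]
Suppose that $\phi'(x)=0$, and substitute $y=|x|u/\sqrt K$. For $|u|\le\sqrt K/2$ the integrand is $\exp\{-\beta u^2/2+O(|u|^3/\sqrt K)\}$, with $\beta=1+x^2\Lambda''(x)/K\in[1,6]$. For all $u$ its modulus is at most $(1+u^2/K)^{-K/2}\le(1+u^2/2)^{-1}$. For large $K$, the contribution is therefore at least $cM(x)/\sqrt K$.

The remaining possibility is that $x_-=-2\sqrt K$ and $\phi'(x_-)>0$. Then $\zeta>1.48\sqrt K$, which gives $\Lambda(x_-)<0$. In this case the left side contributes at most $M(x_-)\le0.55^kM(x_+)$ in modulus.

In both cases the contour integral is at least $cM(x_+)/\sqrt K\ge cx_+^{-k}/\sqrt K$. Multiplying by $k!\ge(k/e)^k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
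We choose a large constant $L$ and then a small $\gamma_0$. The constants $c,C$ below do not depend on $L$. Let $k$ be an even integer, and define $\Gamma$ and $\ell$, by
\[
L^2\gamma^3n\le k\le2L^2\gamma^3n,\qquad\Gamma=L\gamma,\qquad\ell=Lk\log(1/\gamma).
\]
Then $k\ge L^2$, and $\ell/(\gamma n)$ can be made arbitrarily small by the choice of $\gamma_0$. We assume $\varepsilon\le e^{-\ell}$ and derive a contradiction.

\emph{Step 1: Beta distributions.} The moment generating function $M$ of a beta distribution with mean $q_0$ and parameter sum $m$ solves Kummer's equation $wM''+(m-w)M'=mq_0M$. Writing $M'/M=\sum_{j\ge0}q_jw^j$, we find
\[
(m+j)q_j=q_{j-1}-\sum_{i=0}^{j-1}q_iq_{j-1-i},\qquad j\ge1.
\]
By induction, $|q_j|$ is at most $(2/m)^j$ times the $j$th Catalan number. Thus
\begin{equation}\label{eq:beta}
q_1=\frac{q_0(1-q_0)}{m+1},\qquad q_2=\frac{q_1(1-2q_0)}{m+2},\qquad|q_j|\le(8/m)^j .
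\end{equation}
Let $Y$ be the standardized beta variable and $\psi(z)=\log\E e^{zY}-z^2/2$. If $q_0\in[1/5,3/10]$ and $n\le m\le2n$, then \eqref{eq:beta} shows that $\psi$ is holomorphic on a disc $|z|\le c\sqrt n$, and that on this disc
\begin{equation}\label{eq:psi}
|\psi'''(z)|\le C/\sqrt n,\qquad|\psi(z)|\le|z|^2/4,\qquad\psi(z)\ge cz^3/\sqrt n\ \text{ for real }z\ge0 .
\end{equation}

\emph{Step 2: The prior.} Draw $p\sim\mathrm{Beta}(\gamma n,3\gamma n)$, and let the $Ny_i$ be independent Bernoulli$(p)$ variables given $p$. Both hypotheses of the theorem hold under this mixture. Let $\mathcal G$ be generated by the sample and by the randomization in $(T,S)$.

As $N\to\infty$, the selected indices are distinct with probability tending to one. On that event, the distribution of $p$ given $\mathcal G$ is beta with $m=(1+4\gamma)n$ and $q_0=(\bar Z_n+\gamma)/(1+4\gamma)$. For each of the $n+1$ values of $\bar Z_n$, the conditional distribution of $\theta$ converges to this continuous distribution in Kolmogorov distance. That distance is invariant under affine maps. So, for large $N$, the variable $U=(p-T)/S$ is within $2e^{-\ell}$ of $\cN(0,1)$ in Kolmogorov distance.

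Let $\Omega_1\in\mathcal G$ be the event that the indices are distinct, $\bar Z_n\in[1/5,3/10]$, and $S^2\le(1+\gamma)\bar Z_n(1-\bar Z_n)/n$. The floor in $\hat v_n$ is inactive in this range. By \eqref{eq:beta} applied to the prior, and by Hoeffding's inequality, $P(\Omega_1^c)\le2e^{-\ell}+Ce^{-c\gamma n}\le3e^{-\ell}$. On $\Omega_1$ we can write
\[
U=\zeta+VY,\qquad V^2=q_1/S^2\ge1-C_0\gamma ,
\]
where $\zeta$ and $V>0$ are $\mathcal G$-measurable and $Y$ conditionally satisfies \eqref{eq:psi}.

\emph{Step 3: Moments.} By \eqref{eq:psi}, $e^{z^2/4}\le\E[e^{zY}\mid\mathcal G]\le e^{z^2}$ for real $|z|\le c\sqrt n$. The Paley--Zygmund inequality for $e^{\pm zY}$, with $z=\sqrt\ell/4$, gives
\[
P(\pm Y>\sqrt\ell/32\mid\mathcal G)\ge e^{-\ell/4}/4 .
\]
Put $\Omega=\Omega_1\cap\{V\le32,\ |\zeta|\le\sqrt\ell\}$. On $\Omega_1\setminus\Omega$, the conditional probability of $|U|>\sqrt\ell$ is at least $e^{-\ell/4}/4$. Since $P(|U|>\sqrt\ell)\le Ce^{-\ell/2}$, we get $P(\Omega^c)\le Ce^{-\ell/4}$.

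The moment generating function bound at $\pm\sqrt k$ also gives $\E[U^{2k};\Omega]\le(C\ell)^k$, and the same bound holds for $\E G^{2k}$. Thus, for $y>0$,
\[
|P(\pm U>y,\Omega)-P(G>y)|\le\min\{Ce^{-\ell/4},(C\ell/y^2)^k\}\le e^{-c\ell}\min\{1,(C\ell/y^2)^{3k/4}\}.
\]
Integrating the tails shows that $|\E[U^j;\Omega]-\E G^j|\le e^{-c\ell}(C\ell)^{j/2}$ for $0\le j\le k$.

For $0\le s\le1$, let $H_{j,s}(u)=\E(u+i\sqrt s\,G)^j$. These Hermite polynomials have exponential generating function $e^{zu-sz^2/2}$. The binomial theorem and $k\le\ell$ give
\begin{equation}\label{eq:herm}
\big|\E[H_{j,s}(U);\Omega]-\E H_{j,s}(G)\big|\le e^{-c\ell}(C\ell)^{j/2},\qquad j\le k .
\end{equation}
With these constants, for large $L$ and small $\gamma_0$,
\begin{equation}\label{eq:small}
e^{-c\ell}\Big(\frac{C\ell}{k\Gamma}\Big)^{k/2}=\big\{C\gamma^{2cL-1}\log(1/\gamma)\big\}^{k/2}\le e^{-k}/4 .
\end{equation}

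\emph{Step 4: Shifts and excess variances are small.} On $\Omega$, define
\[
F(z)=\E[e^{zU-z^2/2}\mid\mathcal G]=\exp\{\zeta z+(V^2-1)z^2/2+\psi(Vz)\},
\]
and put $v=V^2-1+\Gamma$ and $a=|\zeta|+\sqrt{kv}$. If $L\ge2C_0$, then $v\ge\Gamma/2$ and $|V^2-1|\le v$. The function $\chi(z)=\psi(Vz/\sqrt v)$ is holomorphic on $|z|\le5\sqrt k$ when $\gamma_0$ is small, and there
\[
|\chi'''|\le C(\Gamma^3n)^{-1/2}\le C(Lk)^{-1/2}.
\]
For large $L$, Lemma~\ref{lem:coef} applies with $\zeta/\sqrt v$ in place of $\zeta$. After rescaling, it gives
\[
\E[H_{k,1-\Gamma}(U)\mid\mathcal G]=\frac{d^k}{dz^k}\Big[F(z)e^{\Gamma z^2/2}\Big]_{z=0}\ge(ca)^k .
\]
Since $\E H_{k,1-\Gamma}(G)=\Gamma^{k/2}\E G^k\le(k\Gamma)^{k/2}$, we conclude from \eqref{eq:herm} and \eqref{eq:small} that
\begin{equation}\label{eq:a}
\E[a^k;\Omega]\le(Ck\Gamma)^{k/2}.
\end{equation}

\emph{Step 5: The skewness cannot be cancelled.} Let $\lambda=A\gamma\sqrt n$. By \eqref{eq:psi} and $V^2\ge1-C_0\gamma$, we can choose $A\ge1$, independently of $L$, so that on $\Omega$
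\[
\log F(\lambda)\ge\lambda\zeta+\gamma\lambda^2\ge\lambda\zeta+1 .
\]
The last step uses $\gamma^3n\ge1$. Hence $F(\lambda)\ge2+\lambda\zeta$.

Let $F_k$ be the Taylor polynomial of $F$ of degree $k-1$, and put $b=\lambda a/k$. On the disc $|z|\le k/a$ we have $|\zeta z|\le k$ and $v|z|^2\le k$. Together with the bound on $\chi'''$, this gives $|F(z)|\le e^{2k}$. By Cauchy's estimates, the $j$th Taylor term at $\lambda$ is at most $e^{2k}b^j$ in modulus.

If $b\le1/2$, it follows that $|F(\lambda)-F_k(\lambda)|\le2e^{2k}b^k$. If $b>1/2$, then $|F_k(\lambda)|\le ke^{2k}(2b)^k$ and $2+\lambda|\zeta|\le(2+k)(2b)^k$. In either case,
\[
F_k(\lambda)-1-\lambda\zeta\ge1-(Cb)^k\qquad\text{on }\Omega.
\]
Since $\lambda^2\Gamma/k\le A^2/L$, \eqref{eq:a} shows that for large $L$
\[
\E[F_k(\lambda)-1-\lambda\zeta;\Omega]\ge P(\Omega)-(CA^2/L)^{k/2}\ge1/2 .
\]
On the other hand, $\E H_{j,1}(G)=0$ for $j\ge1$, and $\lambda^2\le k/\Gamma$. By \eqref{eq:herm} and \eqref{eq:small}, the same expectation equals
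\[
\sum_{j=2}^{k-1}\frac{\lambda^j}{j!}\E[H_{j,1}(U);\Omega]
\le e^{-c\ell}\Big(\frac{C\ell}{k\Gamma}\Big)^{k/2}\sum_{j\ge0}\frac{k^j}{j!}\le\frac14 .
\]
This is a contradiction. Hence $\varepsilon>e^{-\ell}\ge\exp\{-2L^3\gamma^3n\log(1/\gamma)\}$.
\end{proof}

\end{document}
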